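# Multiple birthdays and exact sampling from an unknown Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an $n$-state Markov chain can be simulated, but its stationary distribution $\pi$ and mixing time $\tau$ are unknown. Given only $n$ and a bound $\kappa$ on $\max\pi/\min\pi$, we sample exactly from $\pi$ in an expected time governed by the Christoffel function of the histogram of $\pi$. This time is optimal, up to powers of $\kappa\log(n\tau)$, for every $\pi$ that satisfies the bound with a little room to spare. For fixed $\kappa>1$ the worst-case cost is, up to logarithmic factors,
$$\tau\,n\exp\big(-2\sqrt{\log\rho\,\log n}\big),\qquad \rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

## 1 Introduction

Can a simulation of a Markov chain decide for itself when it has run long enough? Asmussen, Glynn and Thorisson [3], Aldous [1], Lovász and Winkler [15], and Propp and Wilson [19] showed that it can, provided the number of states $n$ is known. The algorithm of [19] returns an exact sample within a constant multiple of the mean hitting time, which is at least of order $n$ and can be of order $n\tau$. In this generality every state has to be inspected, because any state left out might carry nearly all the stationary mass.

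Benjamini and Morris [6] broke the linear barrier for random walk on a regular graph. They count coincidences among independent runs, as in Goldreich and Ron [10], and obtain an approximate sample in about $\sqrt n$ mixing times. Ben-Hamou, Oliveira and Peres [5] improved the dependence on the mixing time, and treated all graphs when degrees are visible and the number of edges is given. In both works the algorithm knows the stationary probability of each state it meets. The exact sampler of Göbel, Liu, Manurangsi and Pappik [9] needs the transition matrix and a bound on the mixing time.

We return to the original problem, where $\pi$ is unknown and the chain need not be reversible. We assume only that no state is more than $\kappa$ times as likely as another. It turns out that a rapidly mixing chain of this kind can be sampled *exactly* while almost all of its states remain unvisited. We also find the optimal cost for each $\pi$. It is $\sqrt n$ mixing times when $\pi$ is very nearly uniform, $n^{3/4}$ when $\pi$ takes two values in fixed proportions, $n^{5/6}$ for three values, and $ne^{-\Theta(\sqrt{\log n})}$ in the worst case. We know of no earlier sublinear algorithm in this setting, even an approximate one.

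These exponents come from birthdays shared by several people. Among $n^{1-1/k}$ draws one begins to see $k$-fold coincidences, and these reveal $k$ moments of the histogram of the sampled distribution. The moments limit the fraction $\delta$ of states that the simulation might be unable to reach. An exact sampler has to rule out a hidden fraction $\delta$, but only with probability about $\delta$, and balancing these effects gives the running time.

Moment bounds on unseen species are classical; see Mao and Lindsay [16]. Polynomial estimators and moment matching for support size were developed in [20, 22, 8]. We combine these ideas with a form of coupling from the past [18] that examines only a few random starting states. Coupled runs from dispersed starts were proposed as a diagnostic by Johnson [13]. Our coupling comes from Wilson's algorithm [19] for a killed chain (see also [4]). Exactness comes from a recursion in the spirit of Anand and Jerrum [2], together with a Bernoulli factory [17, 12].

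## 2 Results

### 2.1 The Problem

Let $P$ be an irreducible, aperiodic transition matrix on a set $V$ of $n\ge3$ states, with stationary distribution $\pi$. Put
$$\tau=\min\{t:\max_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4\},\qquad R(\pi)=\frac{\max_x\pi(x)}{\min_x\pi(x)}.$$
Call the chain *admissible* if $R(\pi)\le\kappa$.

The input consists of $n$, $\kappa$, a state $x_0$, and a procedure `nextstate(x)` returning an independent draw from $P(x,\cdot)$. The algorithm may query or output only $x_0$ and states that the procedure has returned. *Time* means the number of calls to the procedure.

An *$\epsilon$-sampler* is an algorithm that, for every admissible chain and every $x_0$, halts almost surely with an output whose law is within total variation distance $\epsilon$ of $\pi$. An *exact sampler* is a $0$-sampler.

The letters $c,C$ denote positive universal constants, and $O^*$ hides a factor $(2\kappa\log(n\tau))^C$.

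### 2.2 Main Theorems

Let $w_x=n\pi(x)$, so that $1/\kappa\le w_x\le\kappa$. Define
$$\Lambda_m=\min\Big\{\frac1n\sum_{x}q(w_x)^2:\ q\text{ a real polynomial},\ \deg q\le m,\ q(0)=1\Big\}.$$
This is the Christoffel function of the histogram of $\pi$, evaluated at $0$. We have $\Lambda_0=1$ and $\Lambda_1=1-1/(n\sum_x\pi(x)^2)$. Also, $\Lambda_m=0$ exactly when $\pi$ takes at most $m$ values. Set
$$B_m=\Lambda_{m-1}^{1-1/m}\,n^{1-1/(2m)},\qquad B(\pi)=\max_{m\ge1}B_m .$$
Thus $\sqrt n=B_1\le B(\pi)\le n$.

**Theorem 1.** *There is an exact sampler whose expected time on every admissible chain is $O^*(B(\pi)\,\tau)$. For $0<\epsilon<1$ there is also an $\epsilon$-sampler whose expected time is $O^*(\epsilon^{-2}n^{1-1/(2m)}\tau)$ for every $m$ with $\Lambda_m\le\epsilon/(60\kappa)$.*

**Theorem 2.** *Let $\pi$ be a distribution on $V$ with $R(\pi)\le(1-\eta)\kappa$, where $\eta\ge1/\log n$. Let $m,\sigma\ge1$ be integers and let $0\le\epsilon\le\eta\Lambda_{m-1}/2$. For every $\epsilon$-sampler there is a reversible chain with $\tau\le2\sigma$, whose stationary distribution is a relabelling of $\pi$, on which the expected time from some $x_0$ is at least*
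$$\sigma B_m/(2\kappa\log n)^C .$$

For an exact sampler every $m$ is allowed in Theorem 2. So the factor $B(\pi)$ cannot be improved, even by a sampler designed with this particular $\pi$ in mind.

**Corollary 3.** *Fix $\kappa>1$ and let $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Over admissible chains of mixing time at most $\tau$, where $\tau\ge2$, the optimal worst-case expected time of an exact sampler is*
$$\tau\,n\exp\big(-2\sqrt{\log\rho\,\log n}\big),$$
*up to powers of $\log(n\tau)$ and constants depending on $\kappa$.*

**Proof:** The Chebyshev polynomials satisfy $T_m\big(\frac{\kappa+1}{\kappa-1}\big)=(\rho^m+\rho^{-m})/2$. Let $a=\min_xw_x$. Taking $q(w)$ proportional to $T_m\big(\frac{\kappa+1-2w/a}{\kappa-1}\big)$ gives $\Lambda_m\le4\rho^{-2m}$. Therefore
$$B_m\le4\rho^{4}\,n\exp\Big(-2m\log\rho-\frac{\log n}{2m}\Big)\le4\rho^4\,n\,e^{-2\sqrt{\log\rho\log n}}.$$

For the converse let $n$ be large, let $\kappa'=(1-1/\log n)\kappa$, and let $\rho'$ be the corresponding value of $\rho$. Take $\pi(x)$ proportional to $\kappa'+1-(\kappa'-1)\zeta_x$, where the $\zeta_x$ are the zeros of $T_n$. The polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{n-1}$ are orthonormal for the uniform measure on these zeros. Hence, for $m\le n$,
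$$\Lambda_{m-1}^{-1}=1+2\sum_{j=1}^{m-1}T_j\Big(\frac{\kappa'+1}{\kappa'-1}\Big)^2\le2m\,(\rho')^{2m}.$$
Since $\log\rho'=\log\rho+O(1/\log n)$, the claim follows from Theorem 2 with $2m$ within $1$ of $\sqrt{\log n/\log\rho}$. ∎

### 2.3 Proof of Theorem 1

Let $t_*=\tau\lceil\log_2(100\kappa n)\rceil$. This number appears only in the analysis. For $t\ge t_*$ and all $x,y$,
$$\|P^t(x,\cdot)-\pi\|_{TV}\le\frac1{100\kappa n},\qquad \frac1{2\kappa n}\le P^t(x,y)\le\frac{2\kappa}n. \tag{1}$$
We first build random maps that coalesce, and then a way of finding states at which to test them.

**Random maps.** For each $t\ge1$ we construct a random map $F:V\to V$ with the following properties.

- **(F1)** If $X\sim\pi$ is independent of $F$, then $F(X)\sim\pi$.
- **(F2)** $F$ can be evaluated at adaptively chosen states. Given the past, each evaluation takes expected time $O^*(t\sqrt n)$.
- **(F3)** If $t\ge t_*$, then $F$ is constant with probability at least $7/8$.

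Consider the chain that moves to a cemetery with probability $g=n^{-1/2}$, and otherwise takes a step of $P^t$. Put under each state a stack of independent successors for this chain. By the cycle-popping theorem [19], popping cycles almost surely ends in a tree directed towards the cemetery, and this tree does not depend on the order of popping. The path from $x$ is exposed by running the chain from $x$, reading fresh stack entries and erasing loops, until it meets the cemetery or a previously exposed path.

Let $f(x)$ be the last state of $V$ on the path from $x$. Generate stack entries only when they are read. Each is the cemetery with probability $g$, so an evaluation of $f$ takes conditional expected time at most $t\sqrt n$. Exposing $x$ first shows that $f(x)$ has law $\sum_{i\ge0}g(1-g)^iP^{ti}(x,\cdot)$. Hence $f$ satisfies (F1).

Now let $t\ge t_*$ and expose $x$, then $y$. Fix $1\le\ell\le\lceil\sqrt n/(4\kappa)\rceil$. With probability at least $cg$, the first walk occupies exactly $\ell$ positions before being killed. Given this, (1) shows that they are distinct with probability at least $1-\kappa\ell(\ell-1)/n\ge1/2$. In that case each surviving step of the second walk hits the first path with probability at least $u=\ell/(2\kappa n)\le g$. So it hits before being killed with probability at least $(1-g)u/(g+u)\ge cu/g$. Summing over $\ell$ gives
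$$\mathbf P(f(x)=f(y))\ge c\sum_\ell\frac{\ell}{\kappa n}\ge\frac c{\kappa^3}.$$
The composition $F$ of $\lceil C\kappa^3\log(8n)\rceil$ independent copies of $f$ therefore has $\mathbf P(F(y)\ne F(x_0))\le1/(8n)$ for each $y$. It satisfies (F1)–(F3).

**Reaching most states.** Let $m_0=\lceil\kappa\log n\rceil$ and $h=1/(4\kappa m_0)$. For $0<\delta<1$, call a distribution $\mu$ *$\delta$-spread* if fewer than $10\delta n$ states have $n\mu(x)<h$. For such a $\mu$,
$$|D|\ge20\delta n\quad\Longrightarrow\quad\mu(D)\ge10\delta h. \tag{2}$$
Put
$$\lambda_m=10^6\kappa^4(2m)^2(n\delta^2)^{-1/(2m)}.$$
When $m\le m_0$ and $\lambda_m\le1$, Lemma 4 in the Appendix gives a *test of order $m$*, using on average $2n\lambda_m$ draws from $\mu$. It accepts a distribution that is not $\delta$-spread with probability at most $0.04$. If $\Lambda_m\le\delta$, it accepts $\pi$ with probability at least $0.94$.

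For $0<\gamma\le1/2$, the procedure $\mathrm{Search}(\delta,\gamma)$ does the following in rounds $r=1,2,\dots$.

1. Run the chain for $2^r$ steps from $x_0$. If $n$ distinct states appear, return the uniform distribution.
2. For each $m\le m_0$ with $\lambda_m\le1$ and $t=\lfloor2^r/(n\lambda_m)\rfloor\ge1$, apply the test of order $m$ to $\mu=P^t(x_0,\cdot)$. Do so $\lceil C\log(2rm_0/\gamma)\rceil$ times independently, and return $\mu$ if a majority accept.

Returning $\mu$ means returning a way of drawing from it. By Hoeffding's inequality and a union bound over $r$ and $m$, the probability of returning a distribution that is not $\delta$-spread is at most $\gamma$.

The condition $\lambda_m\le1$ forces $n\delta^2\ge1$, and then $n\lambda_m\delta\ge\sqrt n$. Thus $t\le\delta2^r$, so a later draw from $\mu$ costs at most $\delta$ times the duration of the search.

We claim that for every $m$ with $\Lambda_m\le\delta$, the expected duration is
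$$O^*\big(\log(1/\gamma)\,\tau\,n\,(n\delta^2)^{-1/(2m)}\big). \tag{3}$$
Round $r$ takes expected time $O(2^rm_0\log(2rm_0/\gamma))$. By (1), step 1 succeeds with probability at least $0.9$ once $2^r\ge t_*\lceil2\kappa n\log(10n)\rceil$. So the expected duration is always $O^*(\log(1/\gamma)\tau n)$, which proves (3) if $n\delta^2\le1$.

If $n\delta^2>1$, the bound (3) increases with $m$, so take the least $m$ with $\Lambda_m\le\delta$. The polynomial $(1-w/\max_xw_x)^{m_0}$ shows that $\Lambda_{m_0}\le n^{-2}$, so $m\le m_0$. If $\lambda_m>1$, the preceding bound again gives (3). Otherwise suppose $2^r\ge t_*n\lambda_m$. By (1), the draws in a test of order $m$ can be coupled with draws from $\pi$ with failure probability at most $0.02$. Each such round therefore ends the search with probability at least $0.9$, and (3) follows.

**Probes.** A *probe* is a random set $W$ generated as follows. Choose $\delta=2^{-i}$ with probability $2^{-i}$, for $1\le i\le\lceil\log_2(20n)\rceil$. With the remaining probability let $W$ be empty. Having chosen $\delta$, run $\mathrm{Search}(\delta,1/2)$ and let $W$ consist of $\lceil1/(h\delta)\rceil$ draws from the result. Then $\mathbf E|W|=O^*(1)$.

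Given $\delta$, let $m$ be least with $\Lambda_m\le\delta$. Since $\delta<\Lambda_{m-1}$,
$$\delta\cdot n(n\delta^2)^{-1/(2m)}=\delta^{1-1/m}n^{1-1/(2m)}\le B_m.$$
By (3), a probe therefore takes expected time $O^*(B(\pi)\tau)$.

For any nonempty $D\subset V$, one of the possible values of $\delta$ lies in $(|D|/(40n),\,|D|/(20n)]$. Applying (2) to that value gives
$$\mathbf P(W\cap D\ne\emptyset)\ge\frac{|D|}{40n}\cdot\frac{1-e^{-10}}2\ge\frac{\pi(D)}{100\kappa}. \tag{4}$$

**The algorithm.** Suppose we can test membership in a set $D$ with $x_0\notin D$, and write $p=\pi(D)$. Define a coin by generating $\lceil800\kappa\log(5\kappa n)\rceil$ independent probes and declaring heads if any of them meets $D$. Let $\alpha<1$ be its probability of heads. Then $\alpha=0$ if $p=0$, and (4) gives
$$\frac\alpha{1-\alpha}\ge(5\kappa n)^{8p}-1\ge\frac{4p}{1-p}. \tag{5}$$
For the last inequality, the middle expression is at least $8p$, which suffices when $p\le1/2$. When $p>1/2$ it is at least $4\kappa n$, and $1-p\ge\pi(x_0)\ge1/(\kappa n)$.

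Given this coin, an integer $l\ge1$, and a source of independent draws from $\pi$, Lemma 5 in the Appendix returns each $x\in D$ with probability $\pi(x)$ and otherwise returns "outside". On average it makes $O(l)$ tosses and at most $1+154/l$ draws. It makes no draws if $D$ is empty.

Our exact sampler is $\mathrm{Sample}(1)$, where $\mathrm{Sample}(j)$ is the following recursive procedure.

1. Create a fresh random map $F$ with $t=2^j$. Let $D=\{x:F(x)\ne F(x_0)\}$.
2. Run the procedure of Lemma 5 for $D$ with $l=154j^2$. Whenever it asks for a draw from $\pi$, call $\mathrm{Sample}(j+1)$.
3. If it returns $x\in D$, output $F(x)$. Otherwise output $F(x_0)$.

**Analysis of the algorithm.** Fix $J$, and suppose first that calls at level $J$ are answered by an oracle giving independent draws from $\pi$. If the calls at level $j+1$ are exact, then given $F$, the output at level $j$ has the law of $F(X)$ with $X\sim\pi$. By (F1) and downward induction, every level is exact.

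A call at level $j$ makes on average at most $(1+j^{-2})\,\mathbf P(D\ne\emptyset)$ calls at level $j+1$. Let $j_*=\lceil\log_2t_*\rceil$. Each call uses fresh randomness, so Wald's identity, (F3) and $\prod_j(1+j^{-2})<4$ give
$$\mathbf E(\text{number of calls at level }j)\le4\cdot8^{-(j-j_*)^+},\qquad j\le J. \tag{6}$$
The real algorithm agrees with the oracle version until level $J$ is first called. By (6), the probability of such a call tends to $0$ as $J\to\infty$. Hence the real algorithm halts almost surely, and its output has law $\pi$.

**Running time.** Apart from its recursive calls, a call at level $j$ uses on average $O^*(j^2)$ probes and $O^*(j^2)$ evaluations of $F$. By Wald's identity and (F2), this takes expected time $O^*(j^2(B(\pi)\tau+2^j\sqrt n))$. Multiply by (6) and sum over $j$. Since $2^{j_*}=O^*(\tau)$ and $\sqrt n\le B(\pi)$, the total is $O^*(B(\pi)\tau)$, uniformly in $J$. Fatou's lemma gives the same bound for the real algorithm.

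**The approximate sampler.** Let $\delta=\epsilon/(60\kappa)$ and obtain $\mu$ from $\mathrm{Search}(\delta,\epsilon/3)$. Let $F_1,F_2,\dots$ be independent random maps, with $t=2^j$ for $F_j$. Put
$$G_j=F_1\circ\dots\circ F_j,\qquad D_j=\{x:G_j(x)\ne G_j(x_0)\}.$$
For $j=1,2,\dots$, draw $\lceil\log(6j^2/\epsilon)/(10\delta h)\rceil$ fresh states from $\mu$. At the first index $I$ for which none lies in $D_I$, output $G_I(x_0)$.

By (F3) and (F1), the map $F_{j+1}\circ\dots\circ F_i$ is constant for all large $i$, with a value $Y_j\sim\pi$. This value is independent of everything used through step $j$, and $Y_0=G_j(Y_j)$. So the output differs from $Y_0$ with probability $\mathbf E\,\pi(D_I)$. If $\pi(D_j)\ge\epsilon/3$ then $|D_j|\ge20\delta n$, so (2) gives
$$\mathbf E\,\pi(D_I)\le\frac\epsilon3+\frac\epsilon3+\sum_j\frac{\epsilon}{6j^2}\le\epsilon.$$
Finally, $I$ is at most the first $j$ for which $F_j$ is constant, and that index is independent of the search. The time bound follows from (3), (F2) and (F3). ∎

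### 2.4 Proof of Theorem 2

We use the reversible chain that stays put with probability $e^{-1/\sigma}$ and otherwise jumps to an independent draw from a relabelling of $\pi$. Its mixing time is at most $2\sigma$. As in the two-clique example of [6], we compare it with chains in which some states are almost unreachable.

**Reductions.** Started at a lightest state, the sampler must output a different state with probability at least $2/3-\epsilon\ge1/6$. A call returns a state other than its argument with probability at most $1/\sigma$, so the expected time is at least $\sigma/6$.

Let $L=(C_0\kappa\log n)^{13}$, where $C_0$ is a large universal constant. Since $B_m\le n$, the bound just obtained proves the theorem when $n<L^4$. So assume $n\ge L^4$. We may also assume $\Lambda_{m-1}>0$.

Let $\nu$ be the empirical distribution of the $w_x$. Put $a=\min_xw_x$, $b=\kappa a\le\kappa$ and $k=2m$. Lemma 6 gives a probability measure $\nu'$ on $\{0\}\cup[a,b]$ with the same first $k-1$ moments as $\nu$, and with
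$$\theta:=\nu'(\{0\})\ge\eta\Lambda_{m-1}\ge2\epsilon.$$
Thus $B_m\le\eta^{-1}\sqrt n\,(\theta\sqrt n)^{1-1/m}$. If $\theta<n^{-1/2}$, it suffices to prove the theorem for $m=1$, where $\theta\ge\eta\ge n^{-1/2}$. So assume $\theta\ge n^{-1/2}$, and set
$$T=\Big\lfloor\frac{\sigma n\,(n\theta^2)^{-1/k}}{2L}\Big\rfloor,\qquad\lambda=\frac{2T}{\sigma n}.$$
Then $\lambda\le1/L$ and $n\lambda\ge n^{1/4}/2$.

**Two experiments.** Given weights $U_y\ge0$, attach to each state $y$ an independent Poisson clock of rate $U_y/(\sigma n)$ on $(-T,T]$. Let $x_0$ be the last state to ring in $(-T,0]$. Answer the $i$th call `nextstate(x)` with the last state to ring in $(i-1,i]$, or with $x$ if none rings. Let $\mathcal E$ be the event that $x_0$ is defined and the sampler does not halt within $T$ calls.

Given the weights, the total numbers of rings $N_y$ are independent Poisson variables with means $\lambda U_y$. Given these numbers, the ringing times are independent and uniform. So the conditional probability of $\mathcal E$ is a function $\phi(N)$ that does not depend on the weights.

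Under $\mathbf P$, let $U$ be a uniformly random permutation of $(w_x)$. The calls then simulate the chain described at the start of the proof.

Under $\mathbf P'$, let the $U_y$ be independent with law $\nu'$. Fix such weights, let $H=\{y:U_y=0\}$, and fix $x_0\notin H$. The calls simulate a chain on $V\setminus H$ with stationary measure $U$. Extend it to $V$ by making the states of $H$ absorbing. The extension preserves the distribution $\pi'$ proportional to $U+b\mathbf 1_H$, and
$$R(\pi')\le\kappa,\qquad\pi'(H)\ge|H|/n.$$
Now replace each step, with probability $\gamma>0$, by a draw from $\pi'$. The resulting chain is admissible, so on it the sampler outputs a state of $H$ with probability at least $|H|/n-\epsilon$. Except with probability $\gamma T$, its first $T$ calls agree with those of our experiment, which reveal no state of $H$.

Letting $\gamma\to0$ and averaging over the weights and $x_0$, we obtain
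$$\mathbf P'(\mathcal E)\ge\theta-\epsilon-\mathbf P'(x_0\text{ is undefined})\ge\frac\theta2-e^{-n\lambda/4}\ge\frac{3\theta}8 .$$
Here we used $\int e^{-\lambda w/2}\,d\nu'\le1-\lambda/4$, which holds because $\nu'$ has mean $1$ and $\lambda b\le1$.

**Conclusion.** Lemma 7 gives $\mathbf P'(\mathcal E)\le e^6\,\mathbf P(\mathcal E)+\theta/8$. Hence $\mathbf P(\mathcal E)\ge\theta/(4e^6)$. For some relabelling and some $x_0$, the expected time is therefore at least
$$c\,\theta T\ge\frac{c\,\sigma}{L}\,\theta^{1-1/m}n^{1-1/(2m)}\ge\frac{c\,\eta\,\sigma B_m}{L}.\qquad∎$$

**Remarks:**

- Suppose the algorithm may also select a uniformly random state, as it can when the states are named $1,\dots,n$ and all may be queried. One uniform state satisfies (4) and can serve as a probe. The same proof then gives an exact sample from *every* admissible chain in expected time $O^*(\sqrt n\,\tau)$. So the excess of $B(\pi)$ over $\sqrt n$ is the cost of making sure that the states can be reached.

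- Since $B_m=\sqrt n\,(\Lambda_{m-1}\sqrt n)^{1-1/m}$, we have $B(\pi)=\sqrt n$ if and only if $\Lambda_1\le n^{-1/2}$. This identifies how far from uniform the ordinary birthday bound extends.

- For fixed $\epsilon>0$, Theorems 1 and 2 both give the exponent $1-1/(2m)$ whenever $60\kappa\Lambda_m\le\epsilon\le\eta\Lambda_{m-1}/2$. We have not located the transitions between these ranges, or optimized the factors hidden in $O^*$.

## 3 Appendix

This section proves the four lemmas used above.

**Lemma 4.** *Let $1\le m\le m_0$ and suppose $\lambda=\lambda_m\le1$. There is a test, using a Poisson number of draws from $\mu$ with mean $2n\lambda$, with the following properties.*

1. *If $\mu$ is not $\delta$-spread, it accepts with probability at most $0.04$.*
2. *If $\mu=\pi$ and $\Lambda_m\le\delta$, it accepts with probability at least $0.94$.*

**Proof:** Let $k=2m$ and $v_x=n\mu(x)$. Let $\mathcal Q$ be the set of polynomials $Q(v)=\prod_{i=1}^m(1-s_iv)^2$ with all $s_i\in[1/\kappa,\kappa]$. Put $\Psi(Q)=\frac1n\sum_xQ(v_x)$.

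In a sample of Poisson size with mean $n\lambda$, the multiplicities $N_x$ are independent Poisson variables with means $\lambda v_x$. Let $Z_0=1$, and let
$$Z_j=\frac1{n\lambda^j}\sum_xN_x(N_x-1)\cdots(N_x-j+1)$$
be the normalized count of $j$-fold coincidences. For $Q=\sum_jc_jv^j$, the statistic $\hat\Psi(Q)=\sum_jc_jZ_j$ has mean $\Psi(Q)$. The test chooses $Q\in\mathcal Q$ minimizing $\hat\Psi$ on one sample, and accepts if $\hat\Psi(Q)\le3\delta$ on a second, independent sample.

For $N$ Poisson with mean $\lambda v$,
$$\mathbf E\big[(1+s/\lambda)^N(1+s'/\lambda)^N\big]=e^{sv}e^{s'v}e^{ss'v/\lambda}.$$
Comparing coefficients shows that, for every polynomial $Q$ of degree at most $k$,
$$\operatorname{var}\hat\Psi(Q)=\frac1{n^2}\sum_x\Sigma(v_x),\qquad \Sigma(v)=\sum_{j=1}^k\frac{Q^{(j)}(v)^2v^j}{j!\,\lambda^j}. \tag{7}$$

Fix $Q\in\mathcal Q$ and put $\Delta=(4000\kappa^4k^2/\lambda)^k\le2\cdot10^{-5}n\delta^2$. If $v\le2\kappa$, then $|Q^{(j)}(v)|\le(k\kappa)^j(2\kappa^2)^{k-j}$, so $\Sigma(v)\le2\Delta$.

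If $v>2\kappa$, then $s_i\le2|1-s_iv|/v$, so $|Q^{(j)}(v)|\le(2k/v)^jQ(v)$. With $y=4k^2/(\lambda v)$ this gives
$$\Sigma(v)\le Q(v)^2\sum_{j=1}^k\frac{y^j}{j!}.$$
For $y\le10^{-3}$ the right side is at most $Q(v)^2/500$. For larger $y$ it is at most $2(1000y)^kQ(v)^2\le2\Delta Q(v)$, because $Q(v)\le(\kappa v)^k$.

Combining the cases,
$$\operatorname{var}\hat\Psi\le\frac{\Psi^2}{500}+\frac{2\Delta(1+\Psi)}n\le\frac{(\Psi+\delta)^2}{500}.$$
By Chebyshev's inequality,
$$\mathbf P\big(|\hat\Psi-\Psi|>(\Psi+\delta)/4\big)\le0.032. \tag{8}$$

If $v<h$, then $Q(v)\ge1-k\kappa h\ge1/2$. So when $\mu$ is not $\delta$-spread, $\Psi(Q)\ge5\delta$ for all $Q\in\mathcal Q$. Applying (8) to the second sample proves part 1.

Now let $\mu=\pi$. Write the polynomial attaining $\Lambda_m$ as $\prod_{i=1}^m(1-s_iw)$, with $s_i\in\mathbb C$. Since $|1-sw_x|=w_x|w_x^{-1}-s|$, moving each $s_i$ to the nearest point of $[1/\kappa,\kappa]$ increases no factor in absolute value. Hence $\min_{\mathcal Q}\Psi=\Lambda_m\le\delta$.

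By (7), $\operatorname{var}Z_j\le\frac2n(\kappa^2k^2/\lambda)^k$ for $j\le k$. Also $|c_j|\le\binom kj\kappa^j$ on $\mathcal Q$. Therefore
$$\mathbf E\sup_{\mathcal Q}|\hat\Psi-\Psi|\le(2\kappa)^k\max_{j\le k}\sqrt{\operatorname{var}Z_j}\le\sqrt{2\Delta/n}\le\delta/100.$$
With probability at least $0.98$ this supremum is at most $\delta/2$ on the first sample, and then the chosen $Q$ has $\Psi(Q)\le2\delta$. Part 2 follows from (8). ∎

**Lemma 5.** *Suppose we can draw from $\pi$, test membership in a set $D$ with $p=\pi(D)<1$, and toss a coin with probability of heads $\alpha<1$. The numbers $p,\alpha$ are unknown, but $\alpha=0$ if $p=0$, and $\alpha(1-p)\ge4p(1-\alpha)$. For each $l\ge1$ there is a procedure that returns each $x\in D$ with probability $\pi(x)$ and otherwise returns "outside". It uses on average $O(l)$ tosses and at most $1+154/l$ draws, and uses no draws if $p=0$.*

**Proof:** Write $\bar z=1-z$. A *block* consists of $l$ tosses, and *succeeds* if it contains a head. This has probability $\beta=1-\bar\alpha^l$. The procedure is as follows.

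1. Toss a block. If it fails, return "outside".
2. Draw $X$, and return it if $X\in D$. Otherwise toss a block. Go to step 3 if it succeeds, and repeat step 2 if it fails.
3. With probability $\xi=p^2\bar\beta/(\beta^2\bar p)$, draw until a state of $D$ appears and return that state. Otherwise return "outside".

If $p=0$ it ends at step 1. So assume $p>0$, in which case $\alpha\ge p$. Let $\omega=1-\bar p\bar\beta$, and note that
$$\omega\ge\beta\ge l\alpha\bar\alpha^{l-1}. \tag{9}$$
Step 2 returns a state with probability $\beta p/\omega$, and step 3 is reached with probability $\beta^2\bar p/\omega$. So a state is returned with probability $(\beta p+p^2\bar\beta)/\omega=p$, and its conditional law is $\pi(\cdot\mid D)$.

It remains to simulate a $\xi$-coin. Let $r=p\bar\alpha/(\alpha\bar p)\le1/4$. Then $p+\bar pr=p/\alpha$, so
$$\xi=(\alpha/\beta)^2\cdot\bar\alpha^{l-1}\cdot(p+\bar pr)\cdot r.$$
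We simulate the factors from left to right, stopping at the first failure. For an $(\alpha/\beta)$-coin, toss blocks until one succeeds and look at its first toss. The factor $\bar\alpha^{l-1}$ takes $l-1$ tosses.

For an $r$-coin, repeat the pair (draw, toss) until the result is either (in $D$, tails) or (not in $D$, heads). This takes at most $1/(\alpha\bar p)$ pairs on average, and ends in the first way with probability $u=r/(1+r)\le1/5$. By [12, Theorem 1], a coin of unknown bias $u\le1/4$ yields a $2u$-coin in at most $38$ tosses on average. Choose $i\ge1$ with probability $2^{-i}$ and toss $i$ such coins. All show heads with probability $\sum_{i\ge1}u^i=r$. The last two factors of $\xi$ thus need on average at most $153/(\alpha\bar p)$ draws, and at most as many tosses.

Now count draws. Step 2 uses $\beta/\omega\le1$ on average. By (9), the last two factors of $\xi$ are reached with probability
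$$\bar p\,\alpha^2\bar\alpha^{l-1}/\omega\le\alpha\bar p/l,$$
so they contribute at most $153/l$. The final search for a state of $D$ contributes $p\bar\beta/\omega\le1/l$.

Steps 1 and 2 use at most $2l$ tosses on average. Step 3 is reached with probability at most $\beta$, so it contributes at most $\beta(2l/\beta+l)+153/l=O(l)$ tosses. ∎

The last two lemmas use the notation and assumptions of Section 2.4. The first is Gauss–Lobatto quadrature, with the error expressed through the weight at $0$.

**Lemma 6.** *There is a probability measure $\nu'$ on $\{0\}\cup[a,b]$, with $\theta=\nu'(\{0\})\ge\eta\Lambda_{m-1}$, such that every smooth $f$ satisfies*
$$\Big|\int f\,d\nu-\int f\,d\nu'\Big|\le\theta\,\frac{b^k}{k!}\,\sup_{[0,b]}|f^{(k)}|.$$

**Proof:** The measure $\nu$ lives on $[a,(1-\eta)b]$. It has at least $m$ atoms, since $\Lambda_{m-1}>0$. Let $q$ be the orthogonal polynomial of degree $m-1$ for $w(b-w)\,d\nu(w)$. Its zeros $z_1,\dots,z_{m-1}$ are simple and lie in $[a,b)$. Normalize it by $q(0)=1$.

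Let $\nu'$ be the signed measure on $\{0,z_1,\dots,z_{m-1},b\}$ that agrees with $\nu$ on polynomials of degree at most $m$. Dividing by $w(b-w)q(w)$ and using orthogonality shows that they agree up to degree $2m-1$. Apply this to
$$(1-w/b)\,q^2,\qquad w\,q^2,\qquad w(b-w)\,q^2/(w-z_i)^2 .$$
It follows that all weights of $\nu'$ are nonnegative, and that $\theta=\int(1-w/b)q^2\,d\nu\ge\eta\Lambda_{m-1}$.

Let $\tilde f$ be the Hermite interpolant of $f$, of degree less than $k$, with simple nodes $0,b$ and double nodes $z_i$. Then $\int f\,d\nu'=\int\tilde f\,d\nu$. On $[0,b]$,
$$|f-\tilde f|\le\frac{\sup|f^{(k)}|}{k!}\,w(b-w)\prod_i(w-z_i)^2\le\frac{\sup|f^{(k)}|}{k!}\,b^k(1-w/b)\,q^2 .$$
Integrating against $\nu$ completes the proof. ∎

**Lemma 7.** *For every function $\phi$ with values in $[0,1]$,*
$$\mathbf E'\phi(N)\le e^6\,\mathbf E\,\phi(N)+\theta/8 .$$

**Proof:** Let $\mathbf P_0$ be the experiment with independent weights of law $\nu$. We compare both $\mathbf P'$ and $\mathbf P$ with it. Put $\ell=\log n$, and recall that $n$ is large. Write
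$$p_w(j)=e^{-\lambda w}\frac{(\lambda w)^j}{j!},\qquad p(j)=\int p_w(j)\,d\nu,\qquad d_j=\int p_w(j)\,d\nu'-p(j).$$
Since $\nu$ has mean $1$, Jensen's inequality gives
$$p(j)\ge e^{-\lambda\kappa}\frac{\lambda^j}{j!}\ge\frac{\lambda^j}{2\,j!}. \tag{10}$$

*From $\mathbf P'$ to $\mathbf P_0$.* Let $i=\max(j,k)$. Since $\partial_wp_w(j)=\lambda(p_w(j-1)-p_w(j))$, the $k$th derivative of $p_w(j)$ on $[0,b]$ is at most $(2\lambda)^k(\lambda\kappa)^{i-k}/(i-k)!$ in absolute value. Lemma 6 gives
$$|d_j|\le\theta\,(4\lambda\kappa)^i/i!.$$
Together with (10) and $\lambda\le(n\theta^2)^{-1/k}/L$, this implies that for $s=2,3$,
$$n\sum_j\frac{|d_j|^s}{p(j)^{s-1}}\le8n\theta^s(64\kappa^3\lambda)^k\le8\theta^{s-2}\Big(\frac{64\kappa^3}L\Big)^2\le\frac{\theta^{s-2}}{\ell^4}. \tag{11}$$

Call $j$ *bad* if $d_j>p(j)/\ell$. For bad $j$ we have $p(j)+d_j\le2\ell^3d_j^3/p(j)^2$. Let $G$ be the event that no $N_x$ is bad. By (11), $\mathbf P'(G^c)\le2\theta/\ell$.

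For the remaining $j$, apply $(1+u)^\ell\le1+\ell u+\ell^2u^2$, valid for $-1\le u\le1/\ell$, to $u=d_j/p(j)$. The sum of $d_j$ over these $j$ is at most $0$. So by (11), the likelihood ratio $\mathcal L=\prod_x(1+d_{N_x}/p(N_x))$ satisfies
$$\mathbf E_0[\mathcal L^\ell;G]\le(1+1/n)^n\le e.$$
Hence $\mathbf P'(G,\ \mathcal L>e^2)\le e\cdot e^{-2(\ell-1)}=e^3/n^2$, and
$$\mathbf E'\phi\le e^2\,\mathbf E_0\phi+2\theta/\ell+e^3/n^2. \tag{12}$$

*From $\mathbf P_0$ to $\mathbf P$.* Define the matrix $A_{xy}=p_{w_y}(N_x)/(n\,p(N_x))$. Its rows sum to $1$, and
$$\frac{\mathbf P(N)}{\mathbf P_0(N)}=\frac{n^n}{n!}\operatorname{per}A.$$
Han and Niles-Weed [11] bound the second moment of this ratio. We need a lower bound on the ratio itself, which we obtain by matrix scaling as in [14].

By Sinkhorn's theorem [21], the positive matrix $A$ can be written $A_{xy}=u_xA^*_{xy}v_y$, with $A^*$ doubly stochastic and $u_x,v_y>0$. By the theorem of Egorychev and Falikman [7], $\operatorname{per}A^*\ge n!/n^n$. Any doubly stochastic $S$ satisfies $\sum S\log(S/A^*)\ge0$, where sums run over all entries. Therefore
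$$\log\frac{\mathbf P(N)}{\mathbf P_0(N)}\ge\sum_x\log u_x+\sum_y\log v_y\ge-\sum S\log\frac SA\ge-\sum\frac{(S-A)^2}{A}. \tag{13}$$
The last step uses $\log z\le z-1$ and $\sum S=\sum A$.

We next show that the column sums $c_y$ of $A$ are close to $1$ under $\mathbf P_0$. Let $J\ge0$ be least with $(\lambda\kappa)^{J+1}\le n^{-3}$. A Poisson variable of mean at most $\lambda\kappa$ exceeds $J$ with probability at most $n^{-3}$. Since $\lambda\kappa\le\kappa^{-12}$, we also have $\kappa^J\le n^{1/4}$.

By (10), $p_{w_y}(j)/p(j)\le e^{\lambda\kappa}\kappa^j$. So for fixed $y$, the independent variables $\xi_x=(nA_{xy}-1)\mathbf 1(N_x\le J)$ satisfy
$$|\xi_x|\le2n^{1/4},\qquad|\mathbf E_0\xi_x|\le n^{-3},\qquad\mathbf E_0\xi_x^2\le e^{\lambda\kappa^2}-1\le\ell^{-2}.$$
Bernstein's inequality gives $\mathbf P_0(|\sum_x\xi_x|>\sqrt n)\le n^{-3}$. Let $n_0$ be the number of $x$ with $N_x=0$. It is binomial with success probability at least $1-\lambda$. Thus, with $\mathbf P_0$-probability at least $1-1/n$,
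$$n_0\ge n/2\qquad\text{and}\qquad|c_y-1|\le n^{-1/2}\ \text{ for all }y.$$

On this event set
$$S_{xy}=A_{xy}-\mathbf 1(N_x=0)\,\frac{c_y-1}{n_0}.$$
In the altered rows $A_{xy}\ge1/(2n)$, so $S\ge0$. Since $\sum_y(c_y-1)=0$, the matrix $S$ is doubly stochastic. Moreover $\sum(S-A)^2/A\le2n/n_0\le4$. By (13),
$$\mathbf E_0\phi\le e^4\,\mathbf E\phi+1/n.$$
Substituting this into (12) and using $\theta\ge n^{-1/2}$ proves the lemma. ∎

## References

[1] Aldous, D. On simulating a Markov chain stationary distribution when transition probabilities are unknown. *Discrete Probability and Algorithms*, IMA Vol. Math. Appl. **72** (1995).

[2] Anand, K. and Jerrum, M. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* **51** (2022).

[3] Asmussen, S., Glynn, P. and Thorisson, H. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.* **2** (1992).

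[4] Avena, L. and Gaudillière, A. Two applications of random spanning forests. *J. Theoret. Probab.* **31** (2018).

[5] Ben-Hamou, A., Oliveira, R. I. and Peres, Y. Estimating graph parameters with random walks. arXiv:1709.00869.

[6] Benjamini, I. and Morris, B. The birthday problem and Markov chain Monte Carlo. arXiv:math/0701390.

[7] Egorychev, G. P. The solution of van der Waerden's problem for permanents. *Adv. Math.* **42** (1981); Falikman, D. I. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes* **29** (1981).

[8] Ferreira Pinto Jr., R. and Harms, N. Testing support size more efficiently than learning histograms. arXiv:2410.18915.

[9] Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[10] Goldreich, O. and Ron, D. On testing expansion in bounded-degree graphs. *ECCC* TR00-020 (2000).

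[11] Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] Huber, M. Nearly optimal Bernoulli factories for linear functions. arXiv:1308.1562.

[13] Johnson, V. E. Studying convergence of Markov chain Monte Carlo algorithms using coupled sample paths. *J. Amer. Statist. Assoc.* **91** (1996).

[14] Linial, N., Samorodnitsky, A. and Wigderson, A. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* **20** (2000).

[15] Lovász, L. and Winkler, P. Exact mixing in an unknown Markov chain. *Electron. J. Combin.* **2** (1995), R15.

[16] Mao, C. X. and Lindsay, B. G. Estimating the number of classes. *Ann. Statist.* **35** (2007).

[17] Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Ann. Appl. Probab.* **15** (2005).

[18] Propp, J. and Wilson, D. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** (1996).

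[19] Propp, J. and Wilson, D. How to get a perfectly random sample from a generic Markov chain and generate a random spanning tree of a directed graph. *J. Algorithms* **27** (1998).

[20] Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* **39** (2009).

[21] Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.* **35** (1964).

[22] Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** (2019).
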